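# Repeated Online Search with Query-Based Predictions: Tight Asymptotic Bounds on the Cost of Wrong Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online search, a seller watches prices from a known range $[m,M]$ and must commit to one of them before seeing the later ones. Angelopoulos, Kamali and Zhang gave the seller $n$ binary queries, up to $H$ of which are answered wrongly. For a single sale, such queries are worthless once $H\ge n/2$. We ask how much more they can achieve when $T$ consecutive sales share them and the total profit counts. We consider deterministic algorithms that may ask arbitrary binary queries and that see the best price of each completed selling period. The ratio $M/m$ is fixed and $T\to\infty$.

Let $c_K$ be the optimal deterministic competitive ratio for selling $K$ units without predictions. For $n=o(T)$, we prove that the optimal ratio is $c_K+o(1)$. Here $K=2^{n-H}$ for adaptive queries, while for non-adaptive queries $K$ is the minimum size of a binary covering code of length $n$ and radius $H$. Thus a wrong response costs exactly one adaptive query, even when most responses are wrong. We also determine the limiting ratio when $n$ is proportional to $T$ and the error fraction is fixed below $1/2$. In that regime adaptivity does not help, and the limit is bounded independently of $M/m$.

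## 1 Introduction

In *online search*, a player holds one indivisible asset and is offered one price per day. Accepting a price ends the game, and a player who is still waiting on the last day must take that day's price. All prices lie in a known range $[m,M]$, and we write $\varphi=M/m>1$. El-Yaniv et al. [10] showed that the best deterministic competitive ratio is $\sqrt\varphi$. Lorenz et al. [14] studied *$K$-search*, in which $K$ units are sold. Its optimal deterministic ratio is the unique $c_K>1$ with
$$(c_K-1)\left(1+\frac{c_K}{K}\right)^K=\varphi-1. \tag{1}$$
These ratios decrease strictly from $c_1=\sqrt\varphi$ towards the ratio of one-way trading [10].

Clemente et al. [7] proved that $n$ correct advice bits reduce the ratio of online search to $\varphi^{1/(2^n+1)}$. Angelopoulos, Kamali and Zhang [3] treated the bits as responses to queries, at most $H$ of which are wrong. Their non-adaptive algorithm RLIS has guarantee $\varphi^{2H/n}$. Their adaptive algorithm RBIS has guarantee $\varphi^{2^{2H-n/2}}$ for $H\le n/4$. Angelopoulos and Kamali [2] obtained sharper bounds from the theory of searching with lies [16].

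All these algorithms use the responses to identify a good reservation price, and for one sale they face a hard limit. If $H\ge n/2$, the adversary can answer half of the queries according to the sequence $(\sqrt{Mm},m)$ and the rest according to $(\sqrt{Mm},M)$. No deterministic algorithm then beats $\sqrt\varphi$.

The experiments in [3], however, measure the average profit over twenty instances, each with its own queries. This suggests letting many instances share their queries. We determine how far the guarantees can be improved in this way when the instances are consecutive.

### 1.1 Contribution

We study $T$ consecutive instances of online search, which we call *sessions*. All results concern deterministic algorithms that learn the best price of a session when it ends.

**Few queries.** The optimal competitive ratio $\mathrm{CR}^*$ satisfies
$$\left|\frac1{\mathrm{CR}^*}-\frac1{c_K}\right|\le\varphi\sqrt{\frac{2n}{T}},\qquad K=\begin{cases}2^{n-H}&\text{for adaptive queries,}\\ K(n,H)&\text{for non-adaptive queries.}\end{cases}$$
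Here $K(n,H)$ is the minimum size of a binary covering code of length $n$ and radius $H$. The bound holds for all $0\le H\le n$ (Corollary 1), and the adaptive algorithm does not need to know $H$.

For example, let $\varphi=100$ and $n=25$, and allow $23$ wrong responses. For one sale the optimal ratio is $10$. As $T\to\infty$, it tends to $c_4\approx4.95$ with adaptive queries and to $c_2\approx6.49$ with non-adaptive ones. We also show that a fixed error fraction above $1/2$ can be tolerated only if $T=\Omega(n)$ (Theorem 4).

**A constant number of queries per session.** Suppose that there are $R$ queries per session on average, and that at most a fraction $\tau<1/2$ of all responses are wrong. We determine the limit of the optimal ratio, which is the same for adaptive and non-adaptive queries (Corollary 2). For every $\varphi$ it is at most $1/(1-2^{-R(1-h(\tau))})$, where $h$ is the binary entropy. In particular, one correct bit per session gives a limiting ratio of at most $2$, compared with $\varphi^{1/3}$ for a single sale.

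**Scope.** We claim no improvement for $T=1$. Our queries concern the best prices of all sessions jointly, so they are more general than the comparison queries of RLIS and RBIS. Some such generality is necessary when $n=o(T)$, since queries about individual sessions would leave almost all sessions untouched.

**Related techniques.** The closest work on repeated problems is by Mikkelsen [15]. For a broad class of them, he showed that sublinear error-free advice is as powerful as randomization. He also gave trade-offs for some repeated matrix games. Covering codes have been used to compress error-free advice [6], where they cover the inputs. Here they cover the response strings, and it is the adversary who uses them.

Our reservation prices are a weighted form of those in [14]. We balance them by Blackwell's approachability method [5, 1], implemented with exponential weights [12]. The main new step is Lemma 4, which gives a single family of $2^n$ strategies in which *every* subfamily is asymptotically as good as any family of its size. Section 3 uses rate-distortion theory, which was applied to help bits in [4], and the idea of resolving a decoding list with side information [13].

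### 1.2 Notation and definitions

An input consists of $T$ price sequences, presented one after another, and the player sells one unit in each. The player knows $m,M,T$ and $n\ge1$. When session $j$ ends, the player knows its best price $p_j^*$. We write $\mathrm{OPT}=\sum_jp_j^*$, and $\mathrm{ALG}$ for the total profit. Both are at least $Tm$.

A *query* is a yes/no question about the input. Queries are *adaptive* if they may depend on earlier responses, and *non-adaptive* if they are all fixed in advance. By adding dummy queries, we may assume that exactly $n$ are asked. The competitive ratio is the supremum of $\mathrm{OPT}/\mathrm{ALG}$ over all inputs and all response strings with at most $H$ errors. Our algorithms ask their queries before the first session. The adaptive lower bounds hold even if queries may be asked at any time.

Fixing the response string $y\in\{0,1\}^n$ turns an algorithm into an online algorithm without queries. We call it *trader $y$*, and denote its total profit by $P_y$. For a fixed input, the response strings are in bijection with the $2^n$ patterns of correct and wrong responses.

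A set $S\subseteq\{0,1\}^n$ is a *covering code of radius $H$* if every string is within Hamming distance $H$ of a member of $S$.

A reservation price $q$, used in a session with best price $p$, earns at least
$$g(q,p)=\begin{cases}q&\text{if }q\le p,\\ m&\text{otherwise.}\end{cases}$$

For $\delta>0$ with $(M-m)/\delta$ an integer, let $G_\delta=\{m,m+\delta,\dots,M\}$. For $p\in G_\delta$, the *ramp* $\sigma(p)$ is the sequence $m,m+\delta,\dots,p,m,\dots,m$ of length $|G_\delta|+1$. Every deterministic single-session algorithm has a value $q\in G_\delta\cup\{\infty\}$ such that it earns exactly $g(q,p)$ on each $\sigma(p)$. Namely, $q$ is the price it accepts in the rising part of $\sigma(M)$, or $\infty$ if there is none.

Finally, we put $\Delta=M\sqrt{2nT}$.

## 2 Algorithms with Few Queries

Both the adversary and the player will use the following standard bound on exponential weights [12].

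**Lemma 1.** *Let $N\le2^n$ and $\beta=\sqrt{2n/T}/M$. Let $d_1,\dots,d_T\in\mathbb R^N$, where the entries of each $d_j$ lie in an interval of length $2M$. Let $w_j$ be the probability vector with $w_{j,i}$ proportional to $\exp(\beta\sum_{s<j}d_{s,i})$. If $w_j\cdot d_j\le0$ for all $j$, then $\sum_jd_{j,i}\le0.85\Delta$ for all $i$.*

*Proof.* Let $Z_j=\sum_i\exp(\beta\sum_{s\le j}d_{s,i})$, so that $Z_0=N$. Hoeffding's lemma gives $Z_j/Z_{j-1}=\sum_iw_{j,i}e^{\beta d_{j,i}}\le e^{\beta^2M^2/2}$. Hence
$$\sum_jd_{j,i}\le\frac{\ln Z_T}\beta\le\frac{n\ln2}\beta+\frac{T\beta M^2}2=\frac{1+\ln2}2\,\Delta\le0.85\Delta.\qquad\square$$

### 2.1 Lower bounds

We begin with a single session.

**Lemma 2.** *Consider $K$ deterministic single-session algorithms, weighted by a probability vector $w$. There is a $p\in G_\delta$ such that their weighted average profit on $\sigma(p)$ is at most $(p+\delta)/c_K$.*

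*Proof.* Write $c=c_K$. Number the algorithms so that their finite acceptance prices are $q_1\le\dots\le q_r$. The average profit on $\sigma(p)$ is
$$f(p)=m+\sum_{i:\,q_i\le p}w_i(q_i-m).$$
Suppose that $cf(p)>p+\delta$ for all $p\in G_\delta$. Put $A_0=(c-1)m$ and $A_i=A_{i-1}+cw_i(q_i-m)$.

We claim that $q_i-m\le A_{i-1}$. This is clear if $q_i=m$. Otherwise, taking $p=q_i-\delta$ gives $q_i-m<cf(p)-m\le A_{i-1}$.

It follows that $A_i\le(1+cw_i)A_{i-1}$. By the AM–GM inequality and (1),
$$M-m<cf(M)-m=A_r\le(c-1)m\prod_{i=1}^K(1+cw_i)\le(c-1)m\left(1+\frac cK\right)^K=M-m,$$
a contradiction. $\square$

**Theorem 1.** *Let $K=2^{n-H}$ for adaptive queries, and $K=K(n,H)$ for non-adaptive queries. For every deterministic algorithm, there are an input and responses with at most $H$ errors such that $\mathrm{ALG}\le\mathrm{OPT}/c_K+\Delta$.*

*Proof.* We first fix a set $S$ of $K$ strings into which the adversary can force the responses on any input. For adaptive queries, take $S=\{0\}^H\times\{0,1\}^{n-H}$. The adversary answers $0$ to the first $H$ queries and answers the others correctly. For non-adaptive queries, take a minimum covering code of radius $H$. The adversary replaces the correct string by a nearest codeword.

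Next we build an input that is bad for all traders in $S$. Choose $\delta\le0.15\Delta/T$. Once the first $j-1$ sessions are fixed, each trader is a deterministic algorithm for session $j$. Let session $j$ be the ramp given by Lemma 2 for the weights $w_j$ of Lemma 1, and put
$$d_{j,y}=(\text{profit of trader }y\text{ in session }j)-\frac{p_j^*+\delta}{c_K}\qquad(y\in S).$$
Then $w_j\cdot d_j\le0$. Lemma 1 gives $P_y\le\mathrm{OPT}/c_K+T\delta+0.85\Delta\le\mathrm{OPT}/c_K+\Delta$ for every $y\in S$. $\square$

### 2.2 The Quota traders

The adaptive adversary above merely erases $H$ responses. To show that it has essentially nothing better, we construct $N=2^n$ traders of which very few can do badly on the same input.

For $v\in\mathbb R^N_{\ge0}$ with $\sum_iv_i>1$, define the concave function
$$F(v)=\ln\Big(\sum_iv_i-1\Big)+\sum_i\ln(1+v_i).$$
Call $v$ *sufficient* if $F(v)\ge\ln(\varphi-1)$.

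**Lemma 3.** *For every probability vector $w\in\mathbb R^N$, there are reservation prices $q_1,\dots,q_N$ and quotas $u_1,\dots,u_N\in[0,1]$ such that:*

*(i) $\sum_iw_i\big(u_ip-g(q_i,p)\big)\le0$ for all $p\in[m,M]$;*

*(ii) $v'\cdot u\ge1$ for every sufficient vector $v'$.*

*Proof.* Let $c>1$ be the unique solution of $(c-1)\prod_i(1+cw_i)=\varphi-1$. Put $v=cw$, so that $F(v)=\ln(\varphi-1)$. Let $a=\nabla F(v)$, and define
$$a_i=\frac1{c-1}+\frac1{1+v_i},\qquad u_i=\frac{a_i}{v\cdot a},\qquad q_i=m+(c-1)m\prod_{l<i}(1+v_l).$$
We have $v\cdot u=1$. Since $v\cdot a\ge c/(c-1)\ge a_i>0$, the quotas lie in $[0,1]$.

To prove (i), use the same formula to define $q_{N+1}$. Then $q_1=cm$, $q_{N+1}=M$ and $q_{i+1}-q_i=v_i(q_i-m)$. Let $r$ be the number of indices $i\le N$ with $q_i\le p$. We obtain
$$\sum_iv_i\,g(q_i,p)=cm+\sum_{i\le r}v_i(q_i-m)=q_{r+1}\ge p=(v\cdot u)\,p.$$
Dividing by $c$ gives (i).

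For (ii), concavity gives $0\le F(v')-F(v)\le a\cdot(v'-v)$. Dividing by $v\cdot a$ yields $v'\cdot u\ge1$. $\square$

**Algorithm description.** Identify the indices $1,\dots,N$ with the strings in $\{0,1\}^n$. Before session $j$, compute the weights $w_j$ of Lemma 1. Apply Lemma 3 to $w_j$ to obtain prices $q_{j,y}$ and quotas $u_{j,y}$. The *Quota trader* $y$ uses the reservation price $q_{j,y}$. After the session, record for every $y$ the shortfall
$$d_{j,y}=u_{j,y}\,p_j^*-g(q_{j,y},p_j^*).$$
These computations use only past best prices, so each trader can carry them out alone, keeping $2^n$ counters.

**Analysis.** Fix an input. Call trader $y$ *$K$-good* if $P_y\ge\mathrm{OPT}/c_K-\Delta$. A $K$-good trader is also $K'$-good for every $K'\le K$.

**Lemma 4.** *Let $S$ be a set of Quota traders, and let $(K_y)_{y\in S}$ be positive integers with $\sum_{y\in S}1/K_y=1$. On every input, some $y\in S$ is $K_y$-good.*

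*Proof.* Let $U_y=\sum_ju_{j,y}p_j^*$. The shortfalls lie in $[-M,M]$, and $w_j\cdot d_j\le0$ by Lemma 3(i). Lemma 1 therefore gives $P_y\ge U_y-\Delta$ for every $y$.

Put $v_y=c_{K_y}/K_y$ for $y\in S$, and $v_y=0$ otherwise. The weighted AM–GM inequality gives
$$\sum_yv_y-1=\sum_{y\in S}\frac{c_{K_y}-1}{K_y}\ge\prod_{y\in S}(c_{K_y}-1)^{1/K_y}.$$
Hence, by (1),
$$e^{F(v)}\ge\prod_{y\in S}\left[(c_{K_y}-1)\Big(1+\frac{c_{K_y}}{K_y}\Big)^{K_y}\right]^{1/K_y}=\varphi-1.$$
So $v$ is sufficient. Applying Lemma 3(ii) in every session, we get
$$\sum_{y\in S}\frac1{K_y}\,c_{K_y}U_y=\sum_j(v\cdot u_j)\,p_j^*\ge\mathrm{OPT}.$$
The left side is a weighted average of the numbers $c_{K_y}U_y$. Thus $U_y\ge\mathrm{OPT}/c_{K_y}$ for some $y\in S$, and this trader is $K_y$-good. $\square$

### 2.3 Non-adaptive queries

**Theorem 2.** *There is an algorithm with $n$ non-adaptive queries that achieves $\mathrm{ALG}\ge\mathrm{OPT}/c_{K(n,H)}-\Delta$ whenever at most $H$ responses are wrong.*

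*Proof.* Let $K=K(n,H)$, and let $B$ be the set of Quota traders that are not $K$-good on the input. Lemma 4, with all $K_y$ equal to $K$, shows that $|B|<K$. So $B$ is not a covering code of radius $H$.

Let $z$ be the lexicographically first string at distance more than $H$ from every member of $B$. It is a function of the input. Query $i$ asks whether $z_i=1$, and on response string $y$ the algorithm runs Quota trader $y$. Since $y$ is within distance $H$ of $z$, we have $y\notin B$. $\square$

The algorithm makes no attempt to recover $z$. This is why covering codes appear in place of error-correcting codes.

### 2.4 Adaptive queries

**Algorithm description.** Place the Quota traders at the leaves of the binary tree of strings of length at most $n$. The input determines an integer label $b(z)$ for every node $z$.

For a leaf $y$, let $b(y)$ be the largest $d\in\{0,\dots,n\}$ such that $y$ is $2^d$-good. It exists because every trader is $1$-good, by Lemma 4 with $|S|=1$. For an internal node, put
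$$b(z)=\begin{cases}b(z0)-1&\text{if }b(z0)=b(z1),\\ \min\{b(z0),b(z1)\}&\text{otherwise.}\end{cases}$$
When the responses so far form the string $z$, algorithm STEER asks "Is $b(z1)>b(z0)$?" and appends the response to $z$. After $n$ responses, it runs the trader at the leaf it has reached.

**Analysis.** The main point is to bound the label of the root.

**Lemma 5.** *On every input, the root has a non-negative label.*

*Proof.* We claim that every node $z$ has a set $S$ of leaves below it, and integers $0\le e_y\le n-|z|$ for $y\in S$, such that
$$\sum_{y\in S}2^{-e_y}=1\qquad\text{and}\qquad b(y)\le b(z)+e_y\quad\text{for all }y\in S.$$
We argue by induction from the leaves. For a leaf, take $S=\{z\}$ and $e_z=0$. If the children of $z$ have different labels, use the set and the integers of the child with the smaller label. If their labels are equal, take the union of their sets and increase every $e_y$ by one. This proves the claim.

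If the root had a negative label, its set $S$ would satisfy $b(y)<e_y\le n$ for all $y\in S$. Then no $y\in S$ would be $2^{e_y}$-good, contrary to Lemma 4. $\square$

**Theorem 3.** *For every $0\le\eta\le n$, if $\eta$ responses are wrong, then STEER achieves $\mathrm{ALG}\ge\mathrm{OPT}/c_{2^{n-\eta}}-\Delta$.*

*Proof.* Both children of a node $z$ have label at least $b(z)$. A correct response leads to a child of maximum label, and that label is at least $b(z)+1$. By Lemma 5, the final leaf has label at least $n-\eta$. $\square$

Since $\Delta/\mathrm{OPT}\le\varphi\sqrt{2n/T}$, Theorems 1–3 give the following.

**Corollary 1.** *For $0\le H\le n$, and with $K$ as in Theorem 1, the optimal deterministic competitive ratio satisfies $|1/\mathrm{CR}^*-1/c_K|\le\varphi\sqrt{2n/T}$.*

Because $c_K$ is strictly decreasing, finding the limiting non-adaptive ratio for given $n$ and $H$ is equivalent to finding $K(n,H)$, a classical problem of coding theory [8]. For instance, $K(7,1)=16$, whereas adaptive queries give $K=64$. Also, $K(n,H)=2$ for $\lfloor n/2\rfloor\le H<n$.

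The next bound shows that, for a fixed error fraction above $1/2$, any gain requires $T=\Omega(n)$ sessions.

**Theorem 4.** *If $H\ge(1/2+\varepsilon)n$ with $\varepsilon>0$, and $T\ln2<2\varepsilon^2n$, then every deterministic algorithm has competitive ratio at least $\sqrt\varphi$.*

*Proof.* Consider the $2^T$ inputs in which each session is $(\sqrt{Mm},m)$ or $(\sqrt{Mm},M)$. For any one of them, a uniformly random response string has a $\mathrm{Bin}(n,1/2)$ number of errors. This number exceeds $H$ with probability at most $e^{-2\varepsilon^2n}<2^{-T}$. Hence some string $y$ has at most $H$ errors on all these inputs.

In each session, let the second price be $M$ if trader $y$ accepts the first price, and $m$ otherwise. Every session then has ratio exactly $\sqrt\varphi$, and so does the total. $\square$

## 3 Algorithms with a Constant Number of Queries per Session

Fix $R>0$ and $0\le\tau<1/2$. Let $n=\lfloor RT\rfloor$ and $H=\lfloor\tau n\rfloor$, and put
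$$\kappa=R\,(1-h(\tau))\ln2.$$
For $c>1$ and $\lambda>0$, let $\theta=\theta(\lambda,c)\in(m,M)$ be defined by
$$\int_\theta^M\frac{\lambda e^{\lambda(q-\theta)}}{e^{\lambda c(q-m)}-1}\,dq=1. \tag{2}$$
The solution exists and is unique, since the integral decreases continuously from $\infty$ to $0$ as $\theta$ goes from $m$ to $M$. Define
$$\Gamma(c)=\sup_{\lambda>0}\ \lambda\big(\theta(\lambda,c)-cm\big).$$
Letting $\lambda\to0$ shows that $\Gamma(c)\ge0$. We will prove that $\Gamma(c)$ is the threshold value of $\kappa$ for achieving ratio $c$. Both directions use the loss $\ell(q,p)=p-c\,g(q,p)$.

**Lemma 6.** *Fix $c>1$ and $\lambda>0$, and let $\gamma=\lambda(\theta-cm)$. There are distributions $\nu$ and $\mu$ on $[m,M]$ such that:*

*(i) $\mathbb E_{q\sim\nu}\,e^{-\lambda\ell(q,p)}\ge e^{-\gamma}$ for every $p\in[m,M]$;*

*(ii) $\mathbb E_{p\sim\mu}\,e^{-\lambda\ell(q,p)}\le e^{-\gamma}$ for every $q\in[m,M]\cup\{\infty\}$.*

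*Proof.* Let $\nu$ have the integrand of (2) as its density on $[\theta,M]$. For $p\ge\theta$,
$$\mathbb E_\nu\,e^{\lambda c(g(q,p)-m)}=1+\int_\theta^p\lambda e^{\lambda(q-\theta)}dq=e^{\lambda(p-\theta)}.$$
For $p<\theta$, the expectation is $1\ge e^{\lambda(p-\theta)}$. Multiplying by $e^{\lambda(cm-p)}$ proves (i).

For (ii), put $D(q)=1/(e^{\lambda c(q-m)}-1)$. Let $\mu_0$ be the measure on $[\theta,M]$ with $\mu_0([q,M])=D(q)$ for $q\in[\theta,M]$. By Fubini's theorem and (2),
$$\int e^{\lambda(p-\theta)}d\mu_0(p)=D(\theta)+\int_\theta^M\lambda e^{\lambda(q-\theta)}D(q)\,dq=D(\theta)+1.$$
So $d\mu=e^{\lambda(p-\theta)}d\mu_0/(D(\theta)+1)$ is a probability distribution. For finite $q$,
$$\mathbb E_\mu\,e^{-\lambda\ell(q,p)}=e^{-\gamma}\,\frac{D(\theta)+(e^{\lambda c(q-m)}-1)\,\mu_0([q,M])}{D(\theta)+1}\le e^{-\gamma}.$$
The case $q=\infty$ has the same loss as $q=m$. $\square$

### 3.1 The Follow-and-Check algorithm

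We first compress good reservation prices for a block of sessions.

**Lemma 7.** *Fix $c>1$, a grid $G_\delta$ and $\xi>0$. For all large $B$, there is a set $\mathcal C\subseteq G_\delta^B$ of size at most $e^{B(\Gamma(c)+\xi)}$ such that every $(p_j)\in G_\delta^B$ has some $(q_j)\in\mathcal C$ with $\sum_j\ell(q_j,p_j)\le0$.*

*Proof.* For a distribution $\pi$ on $G_\delta$, let $r(\pi)$ be the minimum mutual information $I(p;q)$, in nats, over joint distributions on $G_\delta^2$ with $p\sim\pi$ and $\mathbb E\,\ell(q,p)\le0$.

We use the type covering lemma [9, Lemma 9.1]. It states that for large $B$, uniformly in $\pi$, at most $e^{B(r(\pi)+\xi/2)}$ words $(q_j)$ suffice to give every word $(p_j)$ with empirical distribution $\pi$ a total loss of at most $0$. (In the usual formulation, the distortion is $c(p-g(q,p))\ge0$ and the permitted level is $(c-1)\mathbb E_\pi p$.) There are at most $(B+1)^{|G_\delta|}$ empirical distributions, so it suffices to show that $r(\pi)\le\Gamma(c)$.

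The program defining $r(\pi)$ is convex in the conditional law $Q$ of $q$ given $p$, and the choice $q=p$ is strictly feasible. By Lagrange duality,
$$r(\pi)=\sup_{\lambda\ge0}\ \min_Q\ \big[I(p;q)+\lambda\,\mathbb E\,\ell(q,p)\big].$$
For $\lambda=0$, the minimum is $0$. For $\lambda>0$, take $\nu$ from Lemma 6 and round its values up to the grid. This does not decrease $g(q,p)$ for $p\in G_\delta$, so $Z_p=\sum_q\nu(q)e^{-\lambda\ell(q,p)}\ge e^{-\gamma}$.

Choose $Q(q\mid p)=\nu(q)e^{-\lambda\ell(q,p)}/Z_p$. Then
$$I(p;q)\le\mathbb E\ln\frac{Q(q\mid p)}{\nu(q)}=-\lambda\,\mathbb E\,\ell(q,p)-\mathbb E\ln Z_p.$$
The minimum is therefore at most $\gamma\le\Gamma(c)$. $\square$

We also use the existence of list-decodable codes [11]. For every $\xi'>0$ there is an $L$ with the following property. For all large $n$, some subset of $\{0,1\}^n$ of size at least $2^{n(1-h(\tau)-\xi')}$ has at most $L$ members in each Hamming ball of radius $\tau n$.

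**Algorithm description.** Suppose that $\kappa>\Gamma(c)$. Fix a grid $G_\delta$ and $0<\xi<\kappa-\Gamma(c)$, and take $B$ and $\mathcal C$ from Lemma 7. Divide the sessions into blocks of length $B$. The sessions of a final incomplete block are played arbitrarily.

Round the best prices of a complete block down to $G_\delta$. The *correct word* of the block is the first member of $\mathcal C$ with total loss at most $0$ against these rounded prices. A *plan* assigns a member of $\mathcal C$ to each complete block, and the *correct plan* consists of the correct words.

There are at most $e^{T(\Gamma(c)+\xi)}$ plans. For large $T$, we can therefore encode them injectively in a list-decodable code of length $n$, with $L$ independent of $T$. Query $i$ asks for bit $i$ of the codeword of the correct plan.

Algorithm FOLLOW-AND-CHECK lists the at most $L$ plans whose codewords are within distance $H$ of the responses. In each block, it uses the reservation prices of the first plan on its list. After the block, it computes the correct word and deletes every plan that disagrees with it.

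**Theorem 5.** *Let $c>1$ and $\kappa>\Gamma(c)$. For every $\varepsilon>0$ and all large $T$, there is an algorithm with non-adaptive queries whose competitive ratio is at most $c+\varepsilon$.*

*Proof.* Run FOLLOW-AND-CHECK with $\delta\le\varepsilon m/2$. The correct plan is on the list and is never deleted. Whenever the algorithm uses an incorrect word, it deletes the plan that it followed. Counting the incomplete block, at most $LB$ sessions are thus played without a correct word.

In the other blocks, the rounded best prices sum to at most $c$ times the profit. Hence $\mathrm{OPT}\le c\cdot\mathrm{ALG}+T\delta+LBM$. Since $\mathrm{ALG}\ge Tm$, the ratio is at most $c+\varepsilon/2+LB\varphi/T$. $\square$

### 3.2 Lower bounds

**Theorem 6.** *Let $c>1$ and $\kappa<\Gamma(c)$. For all large $T$, every deterministic algorithm has competitive ratio greater than $c$, even with adaptive queries.*

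*Proof.* Choose $\lambda$ with $\gamma=\lambda(\theta-cm)>\kappa$, and a grid with $\lambda\delta<\gamma-\kappa$. Draw $p_1,\dots,p_T$ independently from the distribution $\mu$ of Lemma 6. Let session $j$ be the ramp up to the largest grid point not exceeding $p_j$.

Fix a trader $y$. Given $p_1,\dots,p_{j-1}$, its profit in session $j$ is $g(q,p_j)$ for some $q\in G_\delta\cup\{\infty\}$ that does not depend on $p_j$. Applying Lemma 6(ii) session by session, and then summing over $y$, gives
$$\mathbb E\sum_y\exp\Big(\lambda\big(cP_y-\textstyle\sum_jp_j\big)\Big)\le2^ne^{-\gamma T}.$$

Suppose that the ratio is at most $c$. On every input, exactly $V=\sum_{i\le H}\binom ni$ response strings have at most $H$ errors. Each of them satisfies $cP_y\ge\mathrm{OPT}\ge\sum_jp_j-T\delta$. So the left side is at least $Ve^{-\lambda\delta T}$, and
$$\gamma\le\lambda\delta+\frac1T\ln\frac{2^n}V=\lambda\delta+\kappa+o(1).$$
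This is false for large $T$. $\square$

**Corollary 2.** *Fix $m$, $M$, $R>0$ and $0\le\tau<1/2$. As $T\to\infty$, the optimal deterministic competitive ratio, with adaptive or with non-adaptive queries, tends to*
$$c^*=\inf\{c>1:\Gamma(c)<\kappa\}\le\frac1{1-2^{-R(1-h(\tau))}}.$$

*Proof.* Put $\rho=\lambda(\theta-m)$, and substitute $s=\lambda(q-m)$ in (2). This gives
$$1\le\frac1{1-e^{-c\rho}}\int_\rho^\infty e^{s-\rho-cs}\,ds=\frac1{(c-1)(e^{c\rho}-1)}.$$
Since $\lambda(\theta-cm)\le\rho$, we get $\Gamma(c)\le\frac1c\ln\frac c{c-1}$. For $c=1/(1-e^{-\kappa})$, this bound equals $\kappa/c<\kappa$. This proves the inequality for $c^*$.

By (2), $\theta(\lambda,c)$ decreases with $c$. So $\Gamma$ is non-increasing, and Theorem 5 applies to every $c>c^*$.

Now let $1<c<c^*$, and choose $c'\in(c,c^*)$. Then $\Gamma(c')\ge\kappa$. Values $\lambda<\kappa/(2M)$ give less than $\kappa/2$ in the supremum defining $\Gamma(c')$, so they can be ignored. It follows that
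$$\Gamma(c)\ge\Gamma(c')+\frac{\kappa\,m\,(c'-c)}{2M}>\kappa,$$
and Theorem 6 applies to $c$. $\square$

## 4 Conclusion

For deterministic algorithms that share few queries among many consecutive sales, the responses need not identify anything. They only have to avoid a small set of bad strategies. In the limit, a wrong response therefore costs one adaptive query, and covering codes determine the value of non-adaptive queries. With a linear number of queries and an error fraction below $1/2$, past prices resolve the ambiguity caused by the errors, and adaptivity gives no advantage.

The case in which $n$ is proportional to $T$ and the error fraction exceeds $1/2$ remains open between the bounds of Corollary 1 and Theorem 4. Another open case is that of simultaneous sessions, since all our algorithms rely on the best prices of completed ones.
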